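# Gaussian Interpolation Flows Started from Pure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian interpolation flow with $b_0>0$ transports a noisy copy of its training distribution onto that distribution. In practice it is started from pure noise, and existing analyses bound the resulting bias. We ask which distributions such a flow can output, and whether the output determines the training distribution. We prove that every probability measure is the exact output of the flow of a reweighted copy of itself. The reweighted copy is normalizable under a Gaussian tail condition with sharp exponent. For targets in the ball of radius $R$, it is unique when $b_0R/a_0\le 1/5$, in every dimension and without regularity assumptions. A retraining iteration converges to it geometrically when $b_0R/a_0<1/40$. Some restriction is necessary: in every dimension $d\ge2$, two different training distributions can have the same output, even one with a smooth density.

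## 1 Introduction

Generative models turn samples from a simple distribution into samples that resemble data. Many current models do so with an ordinary differential equation (ODE) driven by a Gaussian denoiser (Song et al., 2021; Albergo and Vanden-Eijnden, 2023; Lipman et al., 2023). Gao, Huang and Jiao (2024) treat these ODEs together as Gaussian interpolation flows (GIFs). For a training distribution $\rho$, the flow has marginals $\mathrm{Law}(a_t\mathsf Z+b_t\mathsf X)$, where $\mathsf X\sim\rho$ and $\mathsf Z$ is an independent standard Gaussian.

Their framework allows $b_0>0$, as the usual diffusion schedules require. The correct source, $\mathrm{Law}(a_0\mathsf Z+b_0\mathsf X)$, then depends on the data, and the sampler replaces it with $\mathrm{Law}(a_0\mathsf Z)$. Its output is a distribution $\Phi(\rho)$ that generally differs from $\rho$. Under geometric assumptions, Gao, Huang and Jiao show that
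$$W_2(\Phi(\rho),\rho)\le C_1b_0(\mathbb E|\mathsf X|^2)^{1/2}e^{C_2d},$$
where $C_1$ and $C_2$ are Lipschitz constants of the flow map and the velocity field.

In this work, we study the equation
$$\Phi(\rho)=\nu \tag{1.1}$$
for a given target $\nu$. Existence means that the bias can be removed exactly by changing only the weights of the data. Uniqueness means that the training distribution can be identified from generated samples. To our knowledge, neither question has been considered for the ODE sampler.

### 1.1 Our main contributions

- In Sections 3 and 4, we solve (1.1) for every probability measure $\nu$ and every schedule. The Gaussian source may be replaced by any positive density.
- In Section 5, we prove uniqueness below a universal initial signal-to-noise ratio. We also show that, without this restriction, uniqueness among probability measures holds precisely in dimension one.
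- In Section 6, we give a geometrically convergent retraining scheme. We also show that lowering the weight of a training point can make it far more likely to be generated.

All proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $\varphi$ for its density, and $\mathsf Z$ for a sample from it. The closed ball of radius $r$ about the origin is $B_r$, and $\|\cdot\|_{\rm TV}$ is the total variation norm. We identify a density with its measure.

For probability measures $\rho_0,\rho_1$ and a signed measure $\chi$, put
$$\rho_\theta=(1-\theta)\rho_0+\theta\rho_1,\qquad |\chi|_\theta=\|d\chi/d\rho_\theta\|_{L^2(\rho_\theta)}.$$
The symmetrized relative entropy is
$$J(\rho_0,\rho_1)=\int\log\frac{d\rho_1}{d\rho_0}\,d(\rho_1-\rho_0)=\int_0^1|\rho_1-\rho_0|_\theta^2\,d\theta. \tag{2.1}$$

### 2.1 Assumptions and normalization

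The schedule is as in Gao, Huang and Jiao (2024), with $b_0>0$. Thus $a_t$ decreases from $a_0>0$ to $0$, and $b_t$ increases to $1$. The GIF solves
$$\frac{d}{dt}\frac{X_t}{a_t}=\Big(\frac{d}{dt}\frac{b_t}{a_t}\Big)\,\mathbb E[\mathsf X\mid a_t\mathsf Z+b_t\mathsf X=X_t].$$
We multiply the data by $b_0/a_0$, use the state $X_t/a_t$, and use the time $s$ given by $e^s=a_0b_t/(a_tb_0)$. Every schedule then gives the ODE (3.1) below, and the pure-noise source becomes $\gamma$. Data in $B_R$ become data in $B_\varepsilon$, where
$$\varepsilon=b_0R/a_0.$$
All results except Corollary 12 are stated in these units.

### 2.2 A moment inequality

Herbst's argument from the Gaussian log-Sobolev inequality (Ledoux, 2001, Section 5.1) gives $\frac{d}{dp}\log\|e^F\|_{L^p(\gamma)}\le L^2/2$ for every $L$-Lipschitz $F$. Hence
$$\|e^F\|_{L^2(\gamma)}\le e^{L^2/2}\|e^F\|_{L^1(\gamma)}. \tag{2.2}$$

## 3 Flows with a prescribed source

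A denoiser is unchanged when its prior is multiplied by a constant. It also makes sense for some priors of infinite mass.

**Definition 1 (Admissible measure).** A nonzero Borel measure $\rho$ is admissible if $\hat\rho=e^{-|x|^2/2}\rho$ has finite exponential moments of all orders. For $s\ge0$, set
$$q_s(y)=\int\varphi(y-e^sx)\,\rho(dx),\qquad \Lambda_s=\log\frac{q_s}{\varphi},\qquad M_s=\nabla\Lambda_s,\qquad A_s=\nabla^2\Lambda_s.$$

Every probability measure is admissible. For a probability measure, $M_s(y)$ and $A_s(y)$ are the mean and covariance of $e^s\mathsf X$ given $e^s\mathsf X+\mathsf Z=y$. The normalized GIF is
$$\partial_sY_s=M_s(Y_s),\qquad Y_0(y)=y. \tag{3.1}$$

**Lemma 2.** For admissible $\rho$, the maps $Y_s$, $s\ge0$, are smooth diffeomorphisms with $(Y_s)_\#q_0=q_s$. The encoder $E_s=Y_s^{-1}$ is $1$-Lipschitz.

**Lemma 3.** Let $\rho$ be admissible, and let $\mu$ be a probability measure with a positive density.

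(a) The maps $T_s=e^{-s}Y_s$ converge almost everywhere to a map $T_\rho$ with values in $\mathbb R^d\cup\{\infty\}$. Moreover, $q_0(T_\rho\in B)=\rho(B)$ for Borel $B\subset\mathbb R^d$.

(b) Suppose that admissible measures $\rho_n$ satisfy $\Lambda_0^{\rho_n}\to\Lambda_0^\rho$ pointwise. Then $\int f(T_{\rho_n})\,d\mu\to\int f(T_\rho)\,d\mu$ for every $f\in C_c(\mathbb R^d)$, with $f(\infty)=0$.

**Definition 4 (Output).** If $T_\rho$ is finite almost everywhere, the output of $\rho$ from the source $\mu$ is $\Phi_\mu(\rho)=(T_\rho)_\#\mu$. We write $\Phi=\Phi_\gamma$.

By Lemma 3(a), the output is defined whenever $\rho$ is finite. Since $\mu$ and $q_0$ have the same null sets, so do $\Phi_\mu(\rho)$ and $\rho$. Any solution of (1.1) is therefore a reweighting of $\nu$.

For example, let $\rho=e^{-c|x|^2/2}dx$ with $c>-1$. Then $T_\rho(y)=y/\sqrt{1+c}$. The target $N(0,\sigma^2I)$ is obtained with $c=\sigma^{-2}-1$, and this $\rho$ is finite exactly when $\sigma<1$.

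## 4 Exact generation

The example extends to arbitrary targets.

**Theorem 5 (Existence).** Let $\mu$ be a probability measure with a positive density, and let $\nu$ be any probability measure on $\mathbb R^d$. There is an admissible $\rho$ such that $T_\rho$ is finite almost everywhere and $\Phi_\mu(\rho)=\nu$.

The threshold $\sigma=1$ in the example extends as well.

**Theorem 6 (Normalizability).** If $\int e^{p|x|^2/2}d\nu<\infty$ for some $p>1$, then $\Phi(\rho)=\nu$ for a probability measure $\rho$. Finiteness of this integral for all $p<1$ is not sufficient.

## 5 Identifiability of the training distribution

In one dimension, the output determines the transport map, which in turn determines $\rho$.

**Proposition 7.** If $d=1$, then $\Phi_\mu$ is injective on probability measures.

In higher dimensions, many maps transport $\gamma$ to $\nu$. Uniqueness nevertheless holds when the source carries little signal.

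**Theorem 8 (Uniqueness).** Let $\nu$ be a probability measure on $B_\varepsilon\subset\mathbb R^d$, with $\varepsilon\le1/5$. Exactly one probability measure $\rho_*$ satisfies $\Phi(\rho_*)=\nu$.

The target may be discrete or singular, so Lipschitz bounds on the velocity field are unavailable. We use instead the following estimate, which is uniform in time, dimension and data.

**Proposition 9.** Let $\rho_0,\rho_1$ be compactly supported probability measures, and let $E_s^\theta,q_s^\theta$ belong to $\rho_\theta$. For $s\ge0$ and $0<\theta<1$,
$$\int|\partial_\theta E_s^\theta|^2\,dq_s^\theta\le\frac{11}{2}\,|\rho_1-\rho_0|_\theta^2 .$$

It follows that the logarithmic bias $G_\rho=\log(d\Phi(\rho)/d\rho)$ varies slowly with $\rho$. Let $\mathcal M$ be the convex set of probability measures $\rho$ equivalent to $\nu$ for which $(d\rho/d\nu)^{\pm1}\in L^p(\nu)$ for all finite $p$.

**Lemma 10.** Assume the hypotheses of Theorem 8, and put $\kappa=4.6\,\varepsilon$.

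(a) Every probability measure $\rho$ on $B_\varepsilon$ satisfies $\int e^{pG_\rho}d\rho\le e^{p(p-1)\varepsilon^2/2}$ for $p\notin(0,1)$.

(b) If $\rho_0,\rho_1\in\mathcal M$ and $\chi$ is a difference of two elements of $\mathcal M$, then
$$\Big|\int(G_{\rho_1}-G_{\rho_0})\,d\chi\Big|\le\kappa\int_0^1|\rho_1-\rho_0|_\theta\,|\chi|_\theta\,d\theta.$$

(c) If $\rho_0,\rho_1\in\mathcal M$, then $\|\Phi(\rho_1)-\Phi(\rho_0)\|_{\rm TV}\le2J(\rho_0,\rho_1)^{1/2}$.

The bound on $\varepsilon$ in Theorem 8 cannot be removed.

**Theorem 11 (Non-uniqueness).** Let $d\ge2$. There are three disjoint closed balls in $\mathbb R^d$ and positive masses $\nu_0^*+\nu_1^*+\nu_2^*=1$ with the following property. Every probability measure giving these masses to the balls equals $\Phi(\rho)$ for at least two probability measures $\rho$.

This covers both three-point targets and targets with smooth densities. In the construction, a heavy atom pulls trajectories toward itself and then loses them to a lighter atom. The pull also carries them out of the reach of a third atom. Making the light atom lighter prolongs the pull, so the light atom captures seeds that it previously missed.

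## 6 Applications to generative modeling

We first apply Theorem 6, in the original units, to the four classes in Assumption 2 of Gao, Huang and Jiao (2024). Each has the required Gaussian moment in the stated range.

**Corollary 12.** There is a reweighted probability distribution whose GIF, started from $N(0,a_0^2I)$, generates $\nu$ exactly in each of the following cases:

1. $\nu=e^{-V}dx$ with $\nabla^2V\succeq cI$ and $c>b_0^2/a_0^2$;
2. $\nu$ has bounded support;
3. $\nu$ is a compactly supported measure convolved with $N(0,\sigma^2I)$, and $\sigma<a_0/b_0$;
4. $\log(d\nu/d\gamma)$ is Lipschitz and $b_0<a_0$.

The weights can be found by training repeatedly, each time multiplying them by the ratio of the target to the current output.

**Theorem 13 (Retraining).** Let $\nu$ be a probability measure on $B_\varepsilon$ with $\varepsilon<1/40$. Define probability measures by
$$\rho^{(0)}=\nu,\qquad \rho^{(n+1)}\propto\frac{d\nu}{d\Phi(\rho^{(n)})}\,\rho^{(n)}.$$
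They are well defined, and
$$J(\rho^{(n)},\rho_*)\le16(n+1)\varepsilon^2(40\varepsilon)^n,\qquad \|\Phi(\rho^{(n)})-\nu\|_{\rm TV}\le8\varepsilon\sqrt{n+1}\,(40\varepsilon)^{n/2}.$$

For large $\varepsilon$, reweighting can act in the wrong direction.

**Corollary 14.** For every $C>1$, there is a three-point training distribution in the plane with the following property. Dividing one weight by a suitable factor larger than $C$, and renormalizing, multiplies the probability of generating that point by more than $C$.

## 7 Related work

The closest work is the source stability estimate of Gao, Huang and Jiao (2024). Lin et al. (2024) document the bias in image models and remove it by changing the schedule. Franzese et al. (2023) fit an auxiliary model of the source. Our results keep both the schedule and the source fixed.

For the stochastic sampler, the analogue of (1.1) asks that the coupling $\varphi(y-x)\rho(dx)\mu(dy)/q_0(y)$ have first marginal $\nu$. This is the classical Schrödinger system (Léonard, 2014), used for generation by De Bortoli et al. (2021). The update in Theorem 13 is modeled on its iterative proportional fitting algorithm. Schrödinger bridges and optimal transport maps solve convex problems and are unique for compactly supported targets. Theorem 11 shows that the ODE problem behaves differently.

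For $b_0=0$, the GIF map is the heat flow map of Kim and Milman (2012). Existence of the endpoint map is studied by Wan et al. (2024), and is proved for all targets with finite second moment by Chewi, Eichinger and Pooladian (2026). Lemmas 2 and 3(a) are versions of these facts for possibly infinite measures. The stability results of the latter paper, and of Chewi, Pooladian and Zhang (2025), require one target to be regular. Proposition 9 is closer in form to the two-map Talagrand inequality for optimal maps (Kolesnikov, 2010, inequality (16)). Its proof uses the covariance equation of stochastic localization (Eldan, 2013). Related operator calculations along the heat flow appear in Klartag and Putterman (2023).

Pierret et al. (2026) study the cells of flows with finitely supported targets, and Biccari et al. (2026) study their late-time dynamics. Our counterexample concerns the dependence of these cells on the weights.

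## 8 Conclusions and discussion

A GIF started from pure noise can generate any distribution exactly. Its output determines the training distribution when the initial signal is small, but not in general.

These results concern exact velocity fields and exact density ratios. We have not optimized the constants $1/5$ and $1/40$, and the counterexample requires a very large $\varepsilon$. The optimal threshold remains open, as does uniqueness for unbounded targets with light tails in dimension $d\ge2$.

## Appendix A. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Admissibility makes $\Lambda$ smooth on $[0,\infty)\times\mathbb R^d$. It is convex in $y$, being a log-Laplace transform. Thus $M_s$ is monotone, so backward trajectories exist up to time $0$ and do not move apart.

For $s>0$, completing the square gives
$$\Lambda_s(y)\le\Lambda_0(0)+\frac{|y|^2}{2(1-e^{-2s})}.$$
By convexity, $|M_s(y)|\le C(1+|y|)$ locally uniformly in $s>0$. Forward trajectories exist near $s=0$, and hence for all time. Finally, $\partial_sq_s+\nabla\cdot(q_sM_s)=0$, which gives $(Y_s)_\#q_0=q_s$. ∎

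**Proof of Lemma 3.** We have $\partial_sT_s=e^{-s}(M_s(Y_s)-Y_s)$ and
$$(M_s(y)-y)\,q_s(y)=\int(e^sx-y)\,\varphi(y-e^sx)\,\rho(dx).$$
For $f\in C_c^1$ and $s\ge1$, it follows that
$$\int|\partial_sf(T_s)|\,dq_0\le e^{-s}\int\mathbb E\big[|\nabla f(x+e^{-s}\mathsf Z)|\,|\mathsf Z|\big]\rho(dx)\le C_fe^{-s}\hat\rho(\mathbb R^d). \tag{A.1}$$
So $f(T_s)$ converges almost everywhere and in $L^1(q_0)$. A countable dense family of such $f$ gives convergence of $T_s$ in $\mathbb R^d\cup\{\infty\}$. Moreover,
$$\int f(T_s)\,dq_0=\int\mathbb Ef(x+e^{-s}\mathsf Z)\,\rho(dx)\longrightarrow\int f\,d\rho .$$
This proves (a).

In (b), the measures $\hat\rho_n$ converge weakly to $\hat\rho$ with uniformly bounded exponential moments. The velocity fields therefore converge locally uniformly, and $T^n_s\to T_s$ pointwise for fixed $s$. By (A.1), for every $L>0$,
$$\limsup_n\int|f(T_{\rho_n})-f(T_s^n)|\,d\mu\le CLe^{-s}+2\|f\|_\infty\,\mu\{d\mu/dq_0\ge L\}.$$
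Let $s\to\infty$ and then $L\to\infty$. Uniform approximation extends the result to $f\in C_c$. ∎

## Appendix B. Proofs of existence and of uniqueness on the line

**Proof of Theorem 5.** First let $\nu$ have finite support. By Lemma 3, $\Phi_\mu$ is a continuous self-map of the simplex of probability measures on that support. Following Nash (1951), apply Brouwer's theorem to
$$\rho\longmapsto\frac{\rho+(\nu-\Phi_\mu(\rho))_+}{1+c(\rho)},\qquad c(\rho)=\|(\nu-\Phi_\mu(\rho))_+\|_{\rm TV}. \tag{B.1}$$
At a fixed point, $(\nu-\Phi_\mu(\rho))_+=c\rho$. If $c>0$, then $\nu>\Phi_\mu(\rho)$ at every atom of $\rho$. This is impossible, since these atoms carry all the mass of $\Phi_\mu(\rho)$. Hence $\Phi_\mu(\rho)=\nu$.

For general $\nu$, choose measurable maps $\iota_n$ with finite range such that $|\iota_n(x)|\le|x|$ and $\iota_n(x)\to x$. Put $\nu_n=(\iota_n)_\#\nu$. Solve $\Phi_\mu(\rho_n)=\nu_n$, and rescale so that $\hat\rho_n(\mathbb R^d)=1$. We claim that the functions $\Lambda^n=\Lambda_0^{\rho_n}$ are locally bounded above, uniformly in $n$.

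Fix a ball $B$, and choose $r$ with $\nu_n(B_r^c)\le\mu(B)/2$ for all $n$. The set $B^n=B\cap\{T_{\rho_n}\in B_r\}$ has $\mu(B^n)\ge\mu(B)/2$. Since $\mu\ll\gamma$, we get $\inf_n\gamma(B^n)>0$. On the other hand, Lemma 3(a) gives
$$\int_{B^n}e^{\Lambda^n}d\gamma\le\rho_n(B_r)\le e^{r^2/2}.$$
Thus $\sup_n\inf_B\Lambda^n<\infty$. Apply this to small balls around the vertices of a large simplex. The claim follows by convexity.

The measures $\hat\rho_n$ therefore have uniformly bounded exponential moments of each order. A subsequence converges, together with its Laplace transforms, to a probability measure $\hat\rho$. Put $\rho=e^{|x|^2/2}\hat\rho$. Lemma 3(b) gives $\int f(T_\rho)\,d\mu=\int f\,d\nu$ for all $f\in C_c$. Since $\nu$ has mass one, $T_\rho$ is finite almost everywhere. ∎

**Proof of Theorem 6.** Use the preceding construction with $\mu=\gamma$, and let $h=d\rho_n/d\nu_n$. Then $h(T_{\rho_n})=\mathbb E_\gamma[e^{\Lambda^n}\mid T_{\rho_n}]$. The inequalities of Jensen, Minkowski and Hölder give, in turn,
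$$\begin{aligned}\|h\|_{L^p(\nu_n)}\le\|e^{\Lambda^n}\|_{L^p(\gamma)}&\le\int e^{(p-1)|x|^2/2}\,d\rho_n\\ &\le e^{pr^2/2}+\|h\|_{L^p(\nu_n)}\Big(\int_{B_r^c}e^{p|x|^2/2}d\nu\Big)^{1-1/p}.\end{aligned}$$
Choose $r$ so that the last factor is at most $1/2$. Then $\rho_n(\mathbb R^d)\le2e^{pr^2/2}$, and $\rho$ is finite by lower semicontinuity.

For sharpness, take $d=1$ and $\nu=\gamma$. The map $T_\rho$ is nondecreasing, so $\Phi(\rho)=\gamma$ forces it to be the identity. Lemma 3(a) then gives $\rho*\gamma=\rho$, which no probability measure satisfies. ∎

**Proof of Proposition 7.** If $\rho$ and $\rho'$ have the same output, their nondecreasing endpoint maps agree almost everywhere. Hence $\chi=\rho-\rho'$ satisfies $\chi=(T_\rho)_\#(\chi*\gamma)$. If $\chi\ne0$, both $\chi_+*\gamma$ and $\chi_-*\gamma$ have positive densities. Then $\|\chi*\gamma\|_{\rm TV}<\|\chi\|_{\rm TV}$, a contradiction. ∎

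## Appendix C. Proof of the encoder estimate

Fix a compactly supported probability measure $\rho$. In this appendix, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(q_s)$, and subscripts indicate the time.

All fields below are smooth, and they and their derivatives grow at most exponentially in $y$, locally uniformly in $s$. This class is preserved by the flow, because $M$ and its derivatives are bounded. It is also preserved by the Ornstein–Uhlenbeck semigroup. Since $q_s$ has Gaussian tails, the integrations by parts below are justified.

Define the following operators, acting componentwise:
$$D=\partial_s+M\cdot\nabla,\qquad H=-\Delta+(y-M)\cdot\nabla,\qquad \mathcal L=D+H=\partial_s-\Delta+y\cdot\nabla .$$
Then $\langle Hf,h\rangle=\langle\nabla f,\nabla h\rangle$, and
$$\tfrac{d}{ds}\langle f,h\rangle=\langle Df,h\rangle+\langle f,Dh\rangle=\langle\mathcal Lf,h\rangle+\langle f,(D-H)h\rangle. \tag{C.1}$$
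We also have $\nabla\mathcal Lf=(\mathcal L+1)\nabla f$ and $\nabla Df=D\nabla f+A\nabla f$. The latter gives
$$\tfrac{d}{ds}\langle\nabla f,\nabla h\rangle=\langle\nabla Df,\nabla h\rangle+\langle\nabla f,\nabla Dh\rangle-2\langle A\nabla f,\nabla h\rangle. \tag{C.2}$$

For bounded $\psi$, put $\bar\psi_s(y)=\mathbb E[\psi(\mathsf X)\mid e^s\mathsf X+\mathsf Z=y]$ and $w=\nabla\bar\psi$. The function $\bar\psi$ is a quotient of two solutions of $(\partial_s+\Delta-y\cdot\nabla)f=0$, with denominator $e^\Lambda$. Hence $(D-H)\bar\psi=0$, and in particular $(D-H)M=M$. Differentiating in $y$,
$$(D-H)w=w-2Aw,\qquad (D-H)A=2A-2A^2. \tag{C.3}$$

Apply (C.1) to $V\otimes V$ and $A$, where $V$ is any vector field. Dropping the nonnegative term $\sum_k\langle A\partial_kV,\partial_kV\rangle$ yields
$$\tfrac12\tfrac{d}{ds}\langle AV,V\rangle+\|AV\|^2\le\langle AV,(\mathcal L+1)V\rangle. \tag{C.4}$$
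Finally, $w$ is the conditional covariance of $e^s\mathsf X$ and $\psi(\mathsf X)$. By Cauchy–Schwarz and (C.1),
$$\langle V,w\rangle^2\le\langle AV,V\rangle\big(\|\psi\|_{L^2(\rho)}^2-\|\bar\psi\|^2\big),\qquad \tfrac{d}{ds}\|\bar\psi\|^2=2\|w\|^2. \tag{C.5}$$

**Lemma 15.** Let $Du=-Au$, and let $(\mathcal L+1)U=u$ with $U_0=0$. For all $s\ge0$, we have $\|U\|_s\le\|u\|_0$ and
$$\langle AU,U\rangle_s+2\int_0^s\|AU\|^2\le\tfrac{11}{2}\|u\|_0^2, \tag{C.6}$$
$$\langle u,w\rangle=\tfrac{d}{ds}\langle U,w\rangle+2\langle AU,w\rangle. \tag{C.7}$$

**Proof.** Identity (C.7) follows from (C.1) and (C.3). Normalize $\|u\|_0=1$, fix $s$, and put $r=\|u\|_s$. Then $2\int_0^s\langle Au,u\rangle=1-r^2$. Also $\frac12\frac{d}{ds}\|U\|^2\le\langle u,U\rangle-\|U\|^2$, so $\|U\|\le1$.

Consider the positive semidefinite form
$$\mathcal N(f,h)=\int_0^s\big(\langle Df,Dh\rangle+\langle A\nabla f,\nabla h\rangle\big)+\tfrac12\langle\nabla f,\nabla h\rangle_s,$$
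summed over components for vector fields. If $f_0=0$, then (C.2) gives
$$\mathcal N(f,f)=\int_0^s\langle\mathcal Lf,Df\rangle. \tag{C.8}$$

*Step 1: if $f$ and $Df$ vanish at time $0$, then $\mathcal N(f,\mathcal Lf)\ge0$.* Let $f$ be scalar, and put $p=Df$. Differentiating $\langle p,Hf\rangle=\langle\nabla p,\nabla f\rangle$ by (C.1) and by (C.2) shows that
$$\langle p,DHf\rangle=\|\nabla p\|^2-2\langle\nabla p,A\nabla f\rangle.$$
By (C.4) with $V=\nabla f$, we have $\int_0^s\langle A\nabla f,\nabla\mathcal Lf\rangle\ge\int_0^s\|A\nabla f\|^2$. Since $\mathcal Lf=p+Hf$,
$$\mathcal N(f,\mathcal Lf)\ge\int_0^s\|\nabla p-A\nabla f\|^2+\tfrac12\big(\|p\|_s^2+\langle p,Hf\rangle_s+\|Hf\|_s^2\big)\ge0.$$

*Step 2: a more strongly damped field.* Let $(\mathcal L+2)V=2u$ with $V_0=0$. By (C.4), $\int_0^s\langle AV,V\rangle\le2\int_0^s\langle Au,V\rangle$. Cauchy–Schwarz then gives
$$\int_0^s\langle Au,V\rangle\le2\int_0^s\langle Au,u\rangle=1-r^2.$$
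Using (C.8) and integrating by parts in time,
$$\mathcal N(V,V)=2\langle u,V\rangle_s-\|V\|_s^2+2\int_0^s\langle Au,V\rangle\le2-r^2.$$

*Step 3: comparison.* The field $W=2U-V$ satisfies $(\mathcal L+1)W=V$, and both $W$ and $DW$ vanish at time $0$. Step 1 gives $\mathcal N(W,W)\le\mathcal N(W,V)$, so $\mathcal N(W,W)\le\mathcal N(V,V)$. As $U=(V+W)/2$, we obtain $\mathcal N(U,U)\le2-r^2$. By (C.8) again,
$$\int_0^s\langle Au,U\rangle=\mathcal N(U,U)-\langle u,U\rangle_s+\tfrac12\|U\|_s^2\le\tfrac52+r-r^2\le\tfrac{11}4.$$
Now (C.4), applied to $U$, proves (C.6). ∎

**Proof of Proposition 9.** Take $\rho=\rho_\theta$ and $\psi=d(\rho_1-\rho_0)/d\rho_\theta$, which is bounded. Then $\partial_\theta\Lambda=\bar\psi$ and $\partial_\theta M=w$.

Hold the position of a trajectory at time $s$ fixed. Its derivative $\eta$ in $\theta$ satisfies $D\eta=A\eta+w$. It vanishes at time $s$ and equals $\partial_\theta E_s$ at time $0$. If $Du=-Au$, then $D(u\cdot\eta)=u\cdot w$. Hence, by (C.7),
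$$-\langle u_0\circ E_s,\partial_\theta E_s\rangle_s=\int_0^s\langle u,w\rangle=\langle U,w\rangle_s+2\int_0^s\langle AU,w\rangle.$$
By (C.5), (C.6) and Cauchy–Schwarz, the right side has absolute value at most $\sqrt{11/2}\,\|u\|_0\|\psi\|_{L^2(\rho)}$. Take the supremum over smooth compactly supported $u_0$ with $\|u\|_0=1$. ∎

## Appendix D. Proofs of uniqueness and convergence

**Proof of Lemma 10.** For a compactly supported probability measure $\rho$, define
$$k_s=e^{-\Lambda_0}\circ E_s,\qquad g_s(x)=\mathbb E\,k_s(e^sx+\mathsf Z).$$
Then $(Y_s)_\#\gamma=k_sq_s$.

*Step 1: moments.* For $p\notin(0,1)$, Jensen's inequality gives
$$\int e^{-p\Lambda_0}dq_0=\int e^{(1-p)\Lambda_0}d\gamma\le\int e^{p(p-1)|x|^2/2}\rho(dx).$$
We have $e^{G_\rho}(T_\rho)=\mathbb E_{q_0}[e^{-\Lambda_0}\mid T_\rho]$, so Jensen's inequality proves (a). The same bound holds for $\int g_s^p\,d\rho$.

*Step 2: weak convergence.* For bounded Lipschitz $f$,
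$$\int f(T_s)\,d\gamma=\mathbb E\big[f(\mathsf X+e^{-s}\mathsf Z)\,k_s(e^s\mathsf X+\mathsf Z)\big]=\int fg_s\,d\rho+O(e^{-s}),$$
because $\|k_s\|_{L^2(q_s)}$ is finite and constant. Therefore
$$g_s\rho\to\Phi(\rho)\quad\text{weakly}. \tag{D.1}$$

*Step 3: strong convergence along a sequence.* Since $Dk=0$, the field $u=\nabla k$ satisfies $Du=-Au$. For bounded $\psi$,
$$\tfrac{d}{ds}\int\psi g_s\,d\rho=\tfrac{d}{ds}\langle k,\bar\psi\rangle=\langle u,w\rangle.$$
By (C.5) and (C.7), for $s<s'$,
$$\|g_{s'}-g_s\|_{L^2(\rho)}\le\langle AU,U\rangle_s^{1/2}+\langle AU,U\rangle_{s'}^{1/2}+\Big(2\int_s^{s'}\|AU\|^2\Big)^{1/2}.$$
Lemma 15 shows that $\|U\|$ is bounded and $\int_0^\infty\|AU\|^2<\infty$. Choose $s_n\to\infty$ with $\|AU\|_{s_n}\to0$; one sequence can be chosen for any two measures. Then $g_{s_n}$ is Cauchy in $L^2(\rho)$, and its limit is $e^{G_\rho}$ by (D.1). By Step 1 and uniform integrability, $\log g_{s_n}\to G_\rho$ in $L^2(\rho)$.

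*Step 4: differentiation along $\rho_\theta$.* Let $\psi=d(\rho_1-\rho_0)/d\rho_\theta$. Then
$$-\partial_\theta\log k_s=\bar\psi_0\circ E_s+(M_0\circ E_s)\cdot\partial_\theta E_s,\qquad |M_0|\le\varepsilon.$$
For $x\in B_\varepsilon$, convexity gives
$$\int\frac{\varphi(y-x)^2}{q_0(y)}\,dy\le\int e^{|x-x'|^2}\rho_\theta(dx')\le e^{4\varepsilon^2}.$$
Since $\psi$ has mean zero, $\bar\psi_0(y)=\int\psi(x)\,[\varphi(y-x)/q_0(y)-1]\,\rho_\theta(dx)$. Hence $\|\bar\psi\|_0^2\le(e^{4\varepsilon^2}-1)\|\psi\|_{L^2(\rho_\theta)}^2$.

The function $\log k_s$ is $\varepsilon$-Lipschitz. By Cauchy–Schwarz and (2.2),
$$|\partial_\theta\log g_s(x)|^2\le e^{\varepsilon^2}\,\mathbb E\,|\partial_\theta\log k_s(e^sx+\mathsf Z)|^2.$$
Integrating and applying Proposition 9, we find for $\varepsilon\le1/5$ that
$$\|\partial_\theta\log g_s\|_{L^2(\rho_\theta)}\le e^{\varepsilon^2/2}\Big(\sqrt{e^{4\varepsilon^2}-1}+\varepsilon\sqrt{11/2}\Big)|\rho_1-\rho_0|_\theta\le\kappa\,|\rho_1-\rho_0|_\theta .$$
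Pair $\partial_\theta\log g_s$ with $\chi$ and integrate in $\theta$. This proves (b) with $\log g_s$ in place of $G$. Step 3 allows passage to the limit, because $d\chi/d\rho_i\in L^2(\rho_i)$ for $i=0,1$.

Finally, $\partial_\theta(g_s\rho_\theta)=g_s(\psi+\partial_\theta\log g_s)\rho_\theta$. Its total variation is at most
$$e^{\varepsilon^2/2}(1+\kappa)|\rho_1-\rho_0|_\theta\le2|\rho_1-\rho_0|_\theta.$$
Together with (2.1) and (D.1), this proves (c). ∎

**Proof of Theorem 8.** Existence follows from Theorem 6. Any two solutions satisfy $\rho_i=e^{-G_{\rho_i}}\nu$, so they belong to $\mathcal M$ by Lemma 10(a). In particular, $J(\rho_0,\rho_1)<\infty$. By Lemma 10(b),
$$J(\rho_0,\rho_1)=\int(G_{\rho_0}-G_{\rho_1})\,d(\rho_1-\rho_0)\le\kappa J(\rho_0,\rho_1).$$
Since $\kappa<1$, the solutions coincide. ∎

**Proof of Theorem 13.** The update is $\mathcal S\rho=e^{-G_\rho}\nu/\int e^{-G_\rho}d\nu$. It maps $\mathcal M$ into itself by Lemma 10(a), and it fixes $\rho_*$.

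Let $\omega=\mathcal S\sigma$ and $\omega'=\mathcal S\sigma'$. Suppose that all pairwise values of $J$ among these four measures are at most $K$. Put $\bar\omega=(\omega+\omega')/2$. On the segment from $\sigma$ to $\bar\omega$,
$$|\bar\omega-\sigma|_\theta\,|\omega-\omega'|_\theta\le|\omega-\sigma|_\theta^2+|\omega'-\sigma|_\theta^2.$$
This segment dominates one half of the segment from $\sigma$ to $\omega$, and likewise for $\omega'$. By (2.1), the right side integrates to at most $4K$. The same holds with $\sigma'$ in place of $\sigma$. Lemma 10(b) therefore gives
$$J(\omega,\omega')=\int(G_{\sigma'}-G_{\bar\omega}+G_{\bar\omega}-G_\sigma)\,d(\omega-\omega')\le8\kappa K\le40\varepsilon K.$$
Fix $n$, and let $K_j$ be the largest pairwise value of $J$ in $\{\rho^{(j)},\dots,\rho^{(n)},\rho_*\}$. We have shown that $K_n\le(40\varepsilon)^nK_0$.

To bound $K_0$, put $L(\rho)=\log\int(d\nu/d\rho)\,d\nu$. Cauchy–Schwarz and Lemma 10(a) give
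$$\log\int e^{pG_\rho}d\nu\le\tfrac12p(2p-1)\varepsilon^2+\tfrac12L(\rho),\qquad p=1,-1,-2.$$
Consequently, $L(\mathcal S\rho)\le L(\rho)+2\varepsilon^2$, and
$$\mathrm{KL}(\mathcal S\rho\,\|\,\nu)\le\log\int e^{-2G_\rho}d\nu+2\log\int e^{G_\rho}d\nu\le6\varepsilon^2+\tfrac32L(\rho).$$
Thus $L(\rho^{(j)})\le2j\varepsilon^2$ and $\mathrm{KL}(\rho^{(j)}\|\nu)\le3(j+1)\varepsilon^2$. For $\rho_*$, both quantities are at most $\varepsilon^2$ by Lemma 10(a). The entropy inequality gives $\mathrm{KL}(\sigma\|\sigma')\le2\,\mathrm{KL}(\sigma\|\nu)+L(\sigma')$, so $K_0\le16(n+1)\varepsilon^2$. The bound on the output follows from Lemma 10(c). ∎

## Appendix E. Proof of non-uniqueness

Translating the data by $v$ translates the trajectories at time $s$ by $e^sv$. We may therefore use any translate of $\gamma$ as the source.

We work in the plane, with a small angle $\alpha\ge0$ and a large number $N$. Put
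$$n=(\sin\alpha,\cos\alpha),\qquad x_0=-n,\qquad x_1=(0,0),\qquad x_2=(1,0).$$
Give $x_i$ the weight $p_i\propto e^{-N^2\ell_i}$, where $(\ell_0,\ell_1,\ell_2)=(\ell,\delta,0)$. Here $\ell$ is near $1/2$ and $\delta\ge0$. The source $\mu$ is $\gamma$ translated by $Nm$, and $\nu_i$ denotes the output mass of $x_i$.

In the variables $\tau=e^s/N\ge1/N$ and $y=Y_s/N$, the flow is
$$\dot y=\nabla F_N=\sum_i\pi_ix_i,\qquad F_N=\frac1{N^2\tau}\log\sum_ie^{N^2\tau S_i},\qquad S_i=x_i\cdot y-\frac{\tau|x_i|^2}2-\frac{\ell_i}\tau,$$
with $\pi_i\propto e^{N^2\tau S_i}$. Call a Lipschitz path on $[0,\infty)$ a *limit path* if, for almost every $\tau$, its velocity lies in the convex hull of those $x_i$ for which $S_i$ is maximal.

**Lemma 16.** (a) Suppose that $S_i-S_j\ge\eta>0$ along the line $\xi+\tau x_i$, for all $j\ne i$ and $\tau\ge\tau_*$. Let $N>8/\eta$, and suppose that a trajectory is within $\eta/8$ of this line at some time $\tau\ge\tau_*$. Then $y(\tau)-\tau x_i$ varies by at most $8/(N^2\eta)$ on $[\tau_*,\infty)$. In particular, its output is $x_i$.

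(b) There is a map $z(\xi)$, $1$-Lipschitz in $\xi$ and jointly continuous in $(\xi,\alpha,\ell,\delta)$, such that, locally uniformly in the parameters,
$$-N^{-2}\log\nu_1\to\min_\xi I(\xi),\qquad I(\xi)=\delta+\tfrac12|\xi|^2+\tfrac12|m|^2-m\cdot z(\xi).$$
Any limit path that equals $\xi$ for large $\tau$ starts at $z(\xi)$.

**Proof.** Within distance $\eta/4$ of the line, we have $S_i-S_j\ge\eta/2$, and hence $|\dot y-x_i|\le4e^{-N^2\tau\eta/2}$. The integral of this bound is at most $8/(N^2\eta)<\eta/8$. This proves (a).

For (b), let $N\to\infty$ while the parameters converge. Take any $\tau_N\ge N$. Let $z_N(\xi)$ be the initial point of the trajectory with $y(\tau_N)=\xi$. This map is $1$-Lipschitz. By (a) with $i=1$, we have $y(\bar\tau)\to\xi$ for a sufficiently large fixed $\bar\tau$.

If $y$ and $y'$ have velocities in the subdifferentials of convex functions $F$ and $F'$, then
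$$\tfrac12\tfrac{d}{d\tau}|y-y'|^2\ge(F-F')(y)-(F-F')(y').$$
Moreover, $F_N\to\max_iS_i$ locally uniformly for $\tau>0$, and all speeds are at most one. Integrate this inequality backward from $\bar\tau$ to a small positive time. It follows that $z_N(\xi)$ is Cauchy, and that its limit $z(\xi)$ is the initial point of any limit path ending at $\xi$. The parameter sequence was arbitrary, so $z$ is continuous.

By (D.1), $\nu_1=\lim_{s\to\infty}p_1\,\mathbb E[(d\mu/dq_0)(E_s(\mathsf Z))]$. Here
$$\log\frac{d\mu}{dq_0}(Y)=Nm\cdot Y-\tfrac12N^2|m|^2-\Lambda_0(Y),\qquad |\Lambda_0(Y)|\le|Y|+\tfrac12.$$
Choose $\tau_N$ so large that the expression under the limit is within a factor two of $\nu_1$. Substituting $\mathsf Z=N\xi$ gives
$$\nu_1=\int\exp\Big(-N^2\big[\delta+\tfrac12|\xi|^2+\tfrac12|m|^2-m\cdot z_N(\xi)\big]+O\big(N(1+|\xi|)\big)\Big)d\xi.$$
The maps $z_N$ converge locally uniformly and grow at most linearly. Laplace's method now proves (b). ∎

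**Proof of Theorem 11 and Corollary 14.** Write $x_2-x_0=c\,e$ with $c>0$ and $|e|=1$. Set
$$\mathcal H_\ell=\{z:e\cdot z\ge-\sqrt{2\ell}\},\qquad m=(0,-1/e_2)-\alpha^2(1,3).$$
As $\alpha\to0$, we have $c\to\sqrt2$, $e\to(1,1)/\sqrt2$ and $m\to(0,-\sqrt2)$. For small $\alpha>0$, the point $m$ lies outside $\mathcal H_{1/2}$, at distance $O(\alpha^2)$. Its projection on $\mathcal H_{1/2}$ has first coordinate $(1+o(1))\alpha^2>0$. For fixed $\alpha$, these properties persist for $\ell$ sufficiently close to $1/2$.

*Step 1: the mass of $x_2$.* For such $\alpha$ and $\ell$, we claim that, uniformly in $\delta\ge0$,
$$-N^{-2}\log\nu_2\to\tfrac12\operatorname{dist}(m,\mathcal H_\ell)^2. \tag{E.1}$$
Along a line $z+\tau x_2$,
$$S_2-S_1\ge z_1,\qquad S_2-S_0=c\,e\cdot z+\frac{c^2\tau}2+\frac\ell\tau\ge c\,(e\cdot z+\sqrt{2\ell}), \tag{E.2}$$
with equality in the last bound at $\tau_*=\sqrt{2\ell}/c$. By Lemma 16(a), all seeds in a compact subset of $\operatorname{int}\mathcal H_\ell\cap\{z_1>0\}$ have output $x_2$ for large $N$. The projection of $m$ lies in the closure of this region, which gives the required lower bound on $\nu_2$.

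Conversely, suppose that a seed satisfies $e\cdot z\le-\sqrt{2\ell}-\eta$ and $n\cdot z\le-1.3$. Every velocity satisfies $e\cdot\dot y\le e\cdot x_2$ and $n\cdot\dot y\le\sin\alpha$. At time $\tau_*$, we therefore have $S_0-S_2\ge\eta$ by (E.2), and
$$S_0-S_1\ge S_0\ge1.3-\tau_*\sin\alpha-\tau_*/2-\ell/\tau_*\ge0.2.$$
Both $S_0-S_2$ and $S_0$ increase along lines with velocity $x_0$. By Lemma 16(a), the output is $x_0$ for large $N$. Seeds with $n\cdot z>-1.3$ are at distance at least $0.1$ from $m$, so they are negligible. Letting $\eta\to0$ proves (E.1).

*Step 2: the mass of $x_1$ when $\delta=0$ and $\ell=1/2$.* Let $h(\tau)=1$ for $\tau\le1$, and $h(\tau)=(\tau+1/\tau)/2$ for $\tau\ge1$. Let $v(\tau)$ be the projection of $\xi$ on $\{y:n\cdot y\ge-h(\tau)\}$, and set
$$y(\tau)=\big(\min\{v_1(\tau),\tau/2\},\ v_2(\tau)\big). \tag{E.3}$$
This is a limit path in the following two cases.

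- If $\alpha=0$ and $\xi$ is arbitrary, the two constraints act on different coordinates.
- If $\alpha$ is small and $\xi$ is near $(0,-1)$, they act at different times. The projection moves the path only for $\tau\ge1$. The minimum acts only for $\tau<1/10$, when $S_0<0$.

In both cases, $S_0,S_2\le0=S_1$ along the path. Its velocity is $\pi_0x_0+\pi_2x_2$, where $\pi_j\in[0,1/2]$ and $\pi_j>0$ only if $S_j=0$.

For $\alpha=0$, we obtain $z(\xi)=(\min\{\xi_1,0\},\max\{\xi_2,-1\})$. Then $I$ has the unique minimizer $(0,-1)$. By continuity and coercivity, all minimizers lie near this point when $\alpha$ is small, so (E.3) applies to them. With $v=v(0)$, we have $|v|\le|\xi|$ and $z(\xi)=(\min\{v_1,0\},v_2)$. Hence
$$I(\xi)\ge\tfrac12|v-(0,m_2)|^2+\tfrac12\alpha^4-\alpha^2\max\{-v_1,0\}.$$

Let $\Delta=-m_2\cos\alpha-1$, which tends to $\sqrt2-1$ as $\alpha\to0$. The projection of $(0,m_2)$ on $\{n\cdot y\ge-1\}$ is $\xi^*=(0,m_2)+\Delta n$. Therefore $|v-(0,m_2)|^2\ge\Delta^2+|v-\xi^*|^2$. If $v_1<0$ and $\alpha$ is small, then
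$$\tfrac12|v-\xi^*|^2\ge2|v_1|\,\Delta\sin\alpha\ge\alpha^2|v_1|.$$
Fix such an $\alpha>0$. We have proved that
$$\min I\ge\tfrac12(\Delta^2+\alpha^4)\qquad\text{when }\delta=0. \tag{E.4}$$

*Step 3: a smaller weight gives a larger mass.* Keep $\ell=1/2$, and take $\delta=\varsigma^2/2$ with $\varsigma>0$ small. Put
$$\Delta_\varsigma=\Delta+1-\sqrt{1-\varsigma^2},\qquad \xi=(0,m_2)+\Delta_\varsigma n.$$
Define a path by $y_2(\tau)=\xi_2$ and
$$y_1(\tau)=\begin{cases}\tau-\varsigma,&\tau\le\varsigma,\\ \min\{\tau/2-\delta/\tau,\ \xi_1\},&\tau\ge\varsigma.\end{cases}$$
The path has three phases.

- For $\tau<\varsigma$, the velocity is $x_2$ and $S_2-S_1=(\tau-\varsigma)^2/(2\tau)\ge0$.
- Next, $S_2=S_1$ and the velocity $(1/2+\delta/\tau^2)x_2$ lies in $[x_1,x_2]$.
- Finally, the path rests at $\xi$, where $S_1\ge S_2$ and $S_1-S_0\ge n\cdot\xi+\sqrt{1-2\delta}=0$.

The first two phases occur for $\tau<1/10$, when $S_0<S_1$. So this is a limit path, and $z(\xi)=(-\varsigma,\xi_2)$. It follows that
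$$I(\xi)=\tfrac12\Delta_\varsigma^2+\tfrac12(\alpha^2-\varsigma)^2=\tfrac12(\Delta^2+\alpha^4)-\alpha^2\varsigma+O(\varsigma^2).$$
For a small fixed $\delta_*>0$, this is strictly below the bound in (E.4). Passing from $\delta=0$ to $\delta=\delta_*$ thus decreases $p_1$ and increases $\nu_1$, both exponentially in $N^2$. This proves Corollary 14.

*Step 4: two solutions.* By continuity, choose $r_1>0$ and a small $\beta>0$ such that, for $|\ell-1/2|\le\beta$, we have $\min I>r_1$ at $\delta=0$ and $\min I<r_1$ at $\delta=\delta_*$. Put
$$\nu_1^*=e^{-N^2r_1},\qquad \nu_2^*=e^{-N^2\operatorname{dist}(m,\mathcal H_{1/2})^2/2},\qquad \nu_0^*=1-\nu_1^*-\nu_2^*.$$
Fix $N$ large. By Lemma 3, $\nu_1\to0$ as $\delta\to\infty$, uniformly in $\ell$. Together with (E.1), this gives $\delta_{**}>\delta_*$ such that
$$\begin{aligned}&\nu_2<\nu_2^*\ \text{ if }\ell=\tfrac12-\beta,&&\nu_2>\nu_2^*\ \text{ if }\ell=\tfrac12+\beta,\\ &\nu_1<\nu_1^*\ \text{ if }\delta\in\{0,\delta_{**}\},&&\nu_1>\nu_1^*\ \text{ if }\delta=\delta_*.\end{aligned} \tag{E.5}$$

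Embed the plane in $\mathbb R^d$; the other coordinates do not affect the output masses. Replace each atom by a probability measure $\sigma_i$ on a closed ball about $x_i$, and let $\nu_i$ now be the output mass of that ball. By Lemma 3(b) and compactness, (E.5) holds for $0\le\delta\le\delta_{**}$ and all choices of the $\sigma_i$, provided that the balls are small enough.

Let $\nu$ give the masses $\nu_i^*$ to these balls, and suppose first that it has finite support. Let $(\ell,\delta)$ range over either of the rectangles
$$[\tfrac12-\beta,\tfrac12+\beta]\times[0,\delta_*],\qquad [\tfrac12-\beta,\tfrac12+\beta]\times[\delta_*,\delta_{**}].$$
Let each $\sigma_i$ range over the probability measures on the atoms of $\nu$ in the $i$th ball. Define a continuous self-map of this product as follows.

- Send $(\ell,\delta)$ to the projection on the rectangle of $(\ell+\nu_2^*-\nu_2,\ \delta\pm(\nu_1^*-\nu_1))$. Use $+$ for the first rectangle and $-$ for the second.
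- Update $\sigma_i$ by (B.1), with the target and the output both conditioned on the $i$th ball.

Brouwer's theorem gives a fixed point. By (E.5), it lies in the interior of the rectangle, so $\nu_i=\nu_i^*$ for all $i$. The argument following (B.1) shows that the conditional laws also match. Hence $\Phi_\mu(\sum_ip_i\sigma_i)=\nu$.

For general $\nu$, approximate within each ball and pass to the limit by Lemma 3(b). Each rectangle then contains a solution. Neither solution lies on the common edge, by (E.5), so they have different weights $p_i$. ∎
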